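# A Dichotomy for Counting the Extensions of a Database that Satisfy a Tree-Like Union of Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Kenig and Suciu proved that every unsafe Union of Conjunctive Queries (UCQ) is #P-hard on tuple-independent databases with probabilities in $\{0,1/2,1\}$. We ask what happens when the value $0$ is removed. The problem is then to count the *supersets* of a database, over a given domain, that satisfy the query. The boundary moves: infinitely many of the final queries used in their hardness proof become tractable.

We determine the new boundary for tree-like UCQs without constants. This class contains all Berge-acyclic UCQs and all acyclic UCQs over unary and binary relations, with arbitrary self-joins. If the count depends only on the degrees of the elements in the database, then it is computable in polynomial time. Otherwise it is #P-hard. The criterion is decidable, and holds with any fixed rational $c\in(0,1)$ in place of $1/2$. Unlike safety, it depends on $c$: we give a query that is tractable for $c=1/2$ and #P-hard for every other such $c$. For conjunctive queries without self-joins, cyclic or not, we show that the boundary does not move. Arbitrary UCQs remain open.

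## 1 Introduction

Let $Q$ be a Boolean query. The *extension counting problem* for $Q$ takes a finite domain $V$ and a database $D$, and asks how many databases over $V$ contain $D$ and satisfy $Q$. Equivalently, it asks for the probability of $Q$ when the tuples of $D$ have probability $1$ and all other tuples have probability $1/2$.

Dalvi and Suciu [7] divided UCQs into *safe* queries, which are in PTIME on all tuple-independent databases, and *unsafe* queries, which are #P-hard. Kenig and Suciu [9] showed that unsafe queries stay hard with probabilities in $\{0,c,1\}$, for any fixed $c\in(0,1)$. Removing the value $c$ leaves ordinary query evaluation. Removing the value $1$ gives model counting, studied in [1, 9]. Here we remove the value $0$.

Consider the unsafe query $H_1=R(x)S(x,y)\vee S(x,y)T(y)$, where all variables are existentially quantified. A tuple $S(a,b)\in D$ forces $R(a)$ and $T(b)$ to be absent from every world that falsifies $H_1$. Hence

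$$\Pr(\neg H_1)=\sum_{A,B}\Pr(R=A)\,\Pr(T=B)\;2^{-|A||B|},$$

where $A$ avoids the first column of $S$ in $D$, and $B$ avoids the second. Grouping the terms by $|A|$ and $|B|$ computes this sum in polynomial time. The algorithm never looks at which element is joined to which. We prove that, for tree-like queries, every query that does depend on this information is #P-hard.

### 1.1 Significance

Extension counting is counting under the open-world assumption: listed tuples are true, and unlisted tuples are unknown. Open-world probabilistic databases [6] also admit unlisted tuples, but the listed tuples have arbitrary probabilities, and the tractable UCQs are again the safe ones.

Our problem is also symmetric model counting with positive evidence. Without evidence, all two-variable sentences are tractable [3, 16]. Van den Broeck and Davis [15] showed that unary evidence can be handled efficiently, while binary evidence is #P-hard in general. Van den Broeck and Darwiche [14] recovered tractability for evidence of bounded Boolean rank. We allow arbitrary positive evidence and classify the queries.

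### 1.2 Dual Queries

Extension counting for a UCQ is the same problem as counting the subsets of a database that satisfy the dual, universal sentence. Kenig and Suciu point out that hardness of counting subsets need not pass from a query to its dual [9, Sec. 1.3]. Our results show where it fails to pass. For example, let $H_0=R(x)S(x,y)T(y)$ and

$$H_k=R(x)S_1(x,y)\vee S_1(x,y)S_2(x,y)\vee\dots\vee S_k(x,y)T(y).$$

All these queries are #P-hard with probabilities in $\{0,1/2\}$ [1, 9]. With probabilities in $\{1/2,1\}$, the queries $H_1$ and $H_2$ are in PTIME, while $H_0,H_3,H_4,\dots$ are #P-hard.

### 1.3 Reductions without Absent Tuples

The reductions in [7, 9] build a sparse database out of independent blocks, and switch off all other tuples. We cannot switch tuples off, so every element interacts with every other element, including those inside our gadgets.

Our proof has three steps. First, we write the probability as a signed sum over assignments of finitely many *spins* to the elements. The interaction through unlisted tuples becomes one factor, the *background*, which depends only on how many elements have each spin. Second, we remove the background by interpolation. Third, we reduce from counting independent sets in bipartite graphs.

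The main difficulty in the last step is that the signed weights may cancel. We show that the background can be traded for new weights, steep enough to prevent the harmful cancellations.

### 1.4 Organization

Section 2 states the results. Section 3 derives the spin formula and the algorithm, and Section 4 proves hardness. The appendices treat the examples and the queries without self-joins.

## 2 Problem Statement

Queries are Boolean and have no constants. Relations have arities between $1$ and $r$. Fix a rational $c\in(0,1)$. Given a domain $V$, listed explicitly, and a database $D$ over $V$, let $W$ consist of $D$ and of each other tuple independently with probability $c$. The problem $\mathrm{EXT}_c(Q)$ is to compute $\Pr_D(Q)=\Pr(W\models Q)$. Hardness is under polynomial-time Turing reductions.

**Definition 2.1.** For a conjunctive query, form the bipartite graph whose nodes are its variables and the *distinct* variable sets of its atoms, with edges given by membership. The query is *tree-like* if this graph is a forest. A UCQ is tree-like if all its disjuncts are.

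Several atoms may have the same variable set. The duals of all bipartite queries of [9], of both types, are tree-like.

A *cell* is a non-empty set $X\subseteq V$ with $|X|\le r$. Its *label* $D[X]$ is the set of tuples in $D$ whose set of elements is exactly $X$. We write $D[v]$ for $D[\{v\}]$ and call it a *unary label*; it may contain tuples such as $S(v,v)$. A cell is *occupied* if $|X|\ge2$ and $D[X]\neq\emptyset$.

**Definition 2.2.** The *type* of an occupied cell $X$ at $v\in X$ is the isomorphism type of $D[X]\cup\bigcup_{u\in X}D[u]$, with $v$ distinguished. The *degree* of $v$ consists of $D[v]$ and the number of occupied cells of each type at $v$. A query $Q$ is *degree-determined* at $c$ if $\Pr_D(Q)=\Pr_{D'}(Q)$ whenever $D,D'$ have the same domain and give every element the same degree.

Our main result is the following.

**Theorem 2.3.** *Let $Q$ be a tree-like UCQ. If $Q$ is degree-determined at $c$, then $\mathrm{EXT}_c(Q)$ is in PTIME. Otherwise it is #P-hard. Given $Q$ and $c$, one can decide which case holds.*

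The criterion is explicit for the queries central to [9]. Let $Q=\exists x\exists y\,\varphi$, where $\varphi$ is a minimized monotone DNF over $R(x),S_1(x,y),\dots,S_p(x,y),T(y)$, and each disjunct contains some $S_i$. For $P\subseteq[p]$ and $i,j\in\{0,1\}$, let $M_P(i,j)$ be the probability that $\varphi$ is false, given that $R=i$, $T=j$, and the symbols indexed by $P$ are true. Put $N_P(i,j)=M_P(i,j)/M_\emptyset(i,j)$.

Dualizing the definition in [9], $Q$ is *final of type I* if no disjunct contains both $R$ and $T$, a chain of overlapping disjuncts connects $R$ to $T$, and no such chain remains after setting any one symbol to true or false and minimizing.

**Corollary 2.4.** *For $Q=\exists x\exists y\,\varphi$ as above, $\mathrm{EXT}_c(Q)$ is in PTIME if all matrices $N_P$ are singular, and is #P-hard otherwise. If $Q$ is final of type I, the first case holds exactly when, for every $i$, one of $RS_i$ and $S_iT$ is a disjunct.*

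**Corollary 2.5.** *Let*

$$Q^*=S_1(x,y)S_2(x,y')\;\vee\;\big(S_1(x,y)\vee S_2(x,y)\big)\big(R(x)\vee U(x,y)\vee T(y)\big).$$

*Then $\mathrm{EXT}_c(Q^*)$ is in PTIME for $c=1/2$, and is #P-hard for every other rational $c\in(0,1)$.*

Our last result does not assume acyclicity. It is the counterpart for $\{c,1\}$ of the theorem of Amarilli and Kimelfeld [1] for $\{0,1/2\}$. A conjunctive query is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint.

**Theorem 2.6.** *Let $Q$ be a conjunctive query without self-joins. Then $\mathrm{EXT}_c(Q)$ is in PTIME if $Q$ is hierarchical, and is #P-hard otherwise.*

All our reductions start from one problem. For a bipartite graph $G$, let $I(G;\lambda,\lambda')=\sum\lambda^i\lambda'^j$, summed over the independent sets, where $i$ and $j$ count their left and right vertices. We may assume that $G$ has no isolated vertices.

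**Lemma 2.7.** *If $\lambda,\lambda'$ are rationals with $|1+\lambda|>1$ and $|1+\lambda'|>1$, then computing $I(G;\lambda,\lambda')$ is #P-hard.*

*Proof.* Replace each left vertex by $m$ copies and each right vertex by $m'$ copies. The new graph has value $I(G;(1+\lambda)^m-1,(1+\lambda')^{m'}-1)$. Interpolation gives $I(G;1,1)$, which is #P-hard [13]. ∎

## 3 From Tree-Like Queries to Spins

A *term* is a union $q$ of connected tree-like conjunctive queries. Let $F_q(W)$ be $1$ if $W\not\models q$ and $0$ otherwise, and let $Z_q(D)$ be its expectation.

If the disjuncts of $Q$ have connected components $q_{ij}$, then $\neg Q$ has indicator $\prod_i\big(1-\prod_j(1-F_{q_{ij}})\big)$. Expand this product, use $F_qF_{q'}=F_{q\vee q'}$, and collect equivalent terms. As in [7], we obtain

$$1-\Pr\nolimits_D(Q)=\sum_q\alpha_q\,Z_q(D),\tag{1}$$

where the $\alpha_q$ are non-zero integers and the functions $F_q$ are distinct. We now fix one term $q$.

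### 3.1 Placements

Add to $q$ every query obtained from a disjunct by repeatedly identifying two variables of a common atom. These queries are again connected and tree-like. Now $W\models q$ iff some disjunct has a *match* in $W$, that is, a homomorphism that is injective on the variables of each atom. Rename variables so that different disjuncts share none.

An *item* is either one atom with a single variable, or the set of all atoms with a given set of two or more variables. In each disjunct, the variables and items form a tree.

A *point* $t$ chooses, for every variable $x$, an item $t(x)$ containing $x$. Points restrict labels as follows.

* The unary label $L_t$ contains all tuples on one element, except those corresponding to the single-variable items chosen by $t$.
* For $j\ge2$, the points $(t_1,\dots,t_j)$ *allow* a label $P$ on $(v_1,\dots,v_j)$ unless there is an item $e$, with variables $x_1,\dots,x_j$ in some order, such that $t_i(x_i)=e$ for all $i$ and $P$ contains the image of $e$ under $x_i\mapsto v_i$.

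Given a set $\Theta$ of points, a *placement* of $W$ is a map $\phi:V\to\Theta$ such that $W[v]\subseteq L_{\phi(v)}$ for all $v$, and the label of every larger cell is allowed.

A *test* is a tuple $(P,t_2,\dots,t_j)$ with all $t_i\in\Theta$. A point $t$ *passes* it if $(t,t_2,\dots,t_j)$ allows $P$. We say that $t'$ *dominates* $t$ if $L_t\subseteq L_{t'}$ and $t'$ passes every test that $t$ passes.

**Lemma 3.1.** *One can compute a non-empty set $\Theta$ of points with the following properties.*

1. *For every $W$, we have $F_q(W)=\sum_\eta\prod_{v\in V}(-1)^{|\eta(v)|-1}$. The sum is over all maps $\eta$ from $V$ to non-empty subsets of $\Theta$ such that every selection $\phi(v)\in\eta(v)$ is a placement of $W$.*
2. *Any two placements of a database are joined by a sequence of placements, each differing from the previous one at one element.*
3. *No point of $\Theta$ dominates another.*

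The points adapt the duals of trees constructed by Nešetřil and Tardif [12]. The sum in (1) is the Euler characteristic of a complex of homomorphisms [2]. For the relation between duality, domination and connectivity, see [4, 11]. We give a direct proof.

*Proof.* We first prove properties 1 and 2 for the set of all points. Root each disjunct at a variable. Call $(v,x)$ *matched* if the subtree below $x$ has a match with $x\mapsto v$. For a child item $e$ of $x$, call $(v,e)$ matched if the branch through $e$ has such a match. Thus $(v,x)$ is matched iff $(v,e)$ is matched for all children $e$.

(1) Each forbidden configuration involves one coordinate at each of its elements. So the condition on $\eta$ depends only on the projections $\eta_{v,x}=\{t(x):t\in\eta(v)\}$. The total sign of the sets $\eta(v)$ with given projections is $\prod_x(-1)^{|\eta_{v,x}|-1}$. This follows by induction, because both quantities sum to $1$ over the non-empty sub-boxes of any box.

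Now sum out the sets $\eta_{v,x}$ from the leaves upwards. We maintain that summing out $\eta_{v,x}$ has the same effect as putting the parent item in $\eta_{v,x}$ exactly when $(v,x)$ is matched. When we reach $x$, the set $\eta_{v,x}$ may therefore contain only the parent and unmatched children. The rest of the summand depends only on whether it contains the parent.

If $(v,x)$ is matched, the only choice is the parent alone, with sign $1$. Otherwise, the choices containing the parent have total sign $0$, and the others have total sign $1$. This maintains the invariant. At a root, the sum is $0$ if $(v,x)$ is matched and $1$ if not. The product of these values is $F_q(W)$.

(2) In any placement, by induction, every matched $(v,x)$ chooses its parent, and no root is matched. Go through the variables from the leaves upwards. For each unmatched $(v,x)$ in turn, reset its choice to its first unmatched child. Each step yields a placement, and the final placement does not depend on the initial one.

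(3) Suppose that $t'\ne t$ dominates $t$, and delete $t$. If some $\eta(v)$ contains $t$, take the first such $v$ and toggle the membership of $t'$ in $\eta(v)$. This pairs off those maps with opposite signs, so property 1 is preserved. Replacing $t$ by $t'$ everywhere maps placements to placements, so property 2 is preserved. Repeat while possible. ∎

### 3.2 The Spin Formula

A non-empty set $\eta\subseteq\Theta$ passes a test if all its points do. A *spin* is a class of sets that pass the same tests. We write $[t]$ for the spin of $\{t\}$, and $a\le b$ if $b$ passes every test that $a$ passes.

A tuple of spins allows $P$ if every selection of points from their representatives does. This is independent of the representatives. With all spins but one fixed, it says that the remaining spin passes a certain list of tests.

For a label $P$, let $\hat P$ be obtained by adding every other tuple of the cell with probability $c$. For a unary label $L$, and a label $P$ on at least two elements, define

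$$w_L(a)=\sum_{\eta\in a}(-1)^{|\eta|-1}\Pr\big(\hat L\subseteq L_t\text{ for all }t\in\eta\big),$$

$$M_P(\bar a)=\Pr(\bar a\text{ allows }\hat P),\qquad N_P(\bar a)=M_P(\bar a)/M_\emptyset(\bar a).$$

The empty label is always allowed, so $M_\emptyset>0$. Moreover, $N_P(\bar a)>0$ iff $\bar a$ allows $P$. Let $\Sigma_L=\{a:w_L(a)\ne0\}$ and $\Sigma=\bigcup_L\Sigma_L$.

For $\sigma:V\to\Sigma$, let $k(\sigma)\in\mathbb N^\Sigma$ count the elements of each spin. The *background* is the product of $M_\emptyset(\sigma|_X)$ over all cells with $|X|\ge2$. It depends only on $k(\sigma)$, and we denote it by $f(k(\sigma))$. Different cells have independent labels, so taking expectations in Lemma 3.1(1) gives

$$Z_q(D)=\sum_\sigma f(k(\sigma))\,\omega_D(\sigma),\qquad \omega_D(\sigma)=\prod_{v}w_{D[v]}(\sigma_v)\prod_{X\text{ occupied}}N_{D[X]}(\sigma|_X).\tag{2}$$

Some weights are negative. By inclusion-exclusion, however,

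$$\sum_{b\ge a}w_L(b)=\Pr\big(\hat L\subseteq L_t\text{ for some }t\text{ with }[t]\ge a\big).$$

Hence *every maximal spin of $\Sigma_L$ has positive weight $w_L$*. Also, $[t]\in\Sigma$ for every $t\in\Theta$: by Lemma 3.1(3), the only set that contributes to $w_{L_t}([t])$ is $\{t\}$.

### 3.3 Separable Terms

**Definition 3.2.** A term is *separable* if, for every label $P$ on $j\ge2$ elements and all unary labels $L_1,\dots,L_j$, the restriction of $N_P$ to $\Sigma_{L_1}\times\dots\times\Sigma_{L_j}$ is a product of $j$ unary functions.

Separability is a finite condition on computable rational numbers. Therefore Theorem 2.3 follows from our main technical result.

**Theorem 3.3.** *(1) If all terms in (1) are separable, then $Q$ is degree-determined and $\mathrm{EXT}_c(Q)$ is in PTIME. (2) Otherwise, $Q$ is not degree-determined and $\mathrm{EXT}_c(Q)$ is #P-hard.*

*Proof of part (1).* In (2) we may restrict $\sigma_v$ to $\Sigma_{D[v]}$. The factor of each occupied cell is then a non-negative product function, so it is a constant multiple of the product of its marginal sums. The constant and the marginal at $v$ depend only on the type of the cell at $v$.

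Thus $\omega_D(\sigma)=\kappa\prod_vu_v(\sigma_v)$, where $\kappa$ and the functions $u_v$ are determined by the degrees. Expand $\kappa\prod_v\sum_au_v(a)z_a$ as a polynomial in the fixed set of variables $z_a$, and replace each monomial $z^k$ by $f(k)$. This computes $Z_q(D)$ in polynomial time. ∎

## 4 Hardness of Non-Separable Queries

In this section we prove Theorem 3.3(2). Among the non-separable terms in (1), choose $q$ with $F_q$ maximal in the pointwise order. All points and spins below belong to $q$.

### 4.1 A Frozen Database

**Lemma 4.1.** *There is a database $B$ that has exactly one placement, and this placement uses every point. Moreover, if $q'$ is a term and $F_{q'}(B)=1$, then $F_{q'}\ge F_q$.*

*Proof.* List all allowed combinations $(P,t_1,\dots,t_j)$ with $P\ne\emptyset$. Take the domain $\Theta\times\mathbb Z_m$ for a large $m$, and give $(t,z)$ the label $L_t$. For the $i$-th combination and every $z$, put $P$ on

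$$\big((t_1,z),(t_2,z+i),\dots,(t_j,z+(j-1)i)\big).$$

These cells are distinct, and $(t,z)\mapsto t$ is a placement. Changing it at one element would exhibit a point that dominates another. By Lemma 3.1(2), it is the only placement.

Suppose that $F_q(W)=1$ and $F_{q'}(W)=0$. Then $W$ has a placement $\phi$ and contains a match $h$ of $q'$. Each element $(t,z)$ of $B$ has a cell for every test with non-empty label that $t$ passes. So we can map the matched tree into $B$ one item at a time, sending each $x$ to an element placed at $\phi(h(x))$. Hence $F_{q'}(B)=0$. ∎

From now on, every database contains one or more disjoint copies of $B$. By the choice of $q$, every other term that contributes to (1) is then separable, and can be computed and subtracted. *An oracle for $\mathrm{EXT}_c(Q)$ therefore computes $Z_q(D)$.*

In every non-zero summand of (2), an element $(t,z)$ of $B$ has spin $[t]$. Indeed, we can choose representatives that are compatible with the unary labels, and every selection from them is a placement. So each copy of $B$ contributes a known non-zero factor to $\omega_D$.

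To *apply* a test $(P,\bar t)$ to a new element $v$, put $P$ on a cell formed by $v$ and elements of $B$ placed at $\bar t$. This contributes the factor $N_P(\sigma_v,\bar t)$, which is positive exactly when $\sigma_v$ passes the test. With enough copies of $B$ we can apply any list of tests, with repetitions.

These factors separate the spins, so their products span all functions on $\Sigma$. Consequently, for each $a\in\Sigma_L$, some formal linear combination of elements with label $L$ and various tests contributes $1$ at spin $a$ and $0$ elsewhere. We call this combination an *anchor* of spin $a$.

A bounded number of anchors expands into boundedly many databases. We may also add any number of *isolated* anchors, which lie in no occupied cells besides their tests. Isolated anchors of the same spin are interchangeable, so their expansion groups into polynomially many terms.

**Lemma 4.2.** *$Q$ is not degree-determined.*

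*Proof.* Since $q$ is not separable, there are a label $P$, tuples $\bar a,\bar b\in\prod_i\Sigma_{L_i}$, and one position such that

$$N_P(\bar a)N_P(\bar b)\ne N_P(\bar a')N_P(\bar b'),$$

where $\bar a',\bar b'$ are obtained by exchanging the entries in that position. Put $P$ on two disjoint tuples of anchors with spins $\bar a,\bar b$ and labels $L_i$. Exchanging the two anchors in that position changes $Z_q$. It must then change $Z_q$ for one of the databases in the expansion. The exchange preserves degrees, so it changes no separable term. Hence it changes $\Pr(Q)$. ∎

### 4.2 Removing the Background

For $\rho:\Sigma\to\mathbb Q_{>0}$, define

$$Z^\rho(D)=\sum_\sigma\omega_D(\sigma)\prod_v\rho(\sigma_v).$$

In this sum, elements interact only through occupied cells.

**Lemma 4.3.** *For every $\delta>0$ there is a $\rho$ such that $\rho(a)<\delta\rho(b)$ whenever $a<b$, and $Z^\rho(D)$ is computable in polynomial time with an oracle for $\mathrm{EXT}_c(Q)$.*

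*Proof.* Write $g=\log f=g_2+\dots+g_r$, where $g_j$ accounts for the cells of size $j$. Each $g_j$ is a real polynomial in $k$ of degree at most $j$. Its part of degree $j$ is

$$\frac1{j!}\sum_{\bar a\in\Sigma^j}\log M_\emptyset(\bar a)\,k_{a_1}\cdots k_{a_j}.$$

Let $\Lambda$ be the set of $d\in\mathbb Z^\Sigma$ for which $g(x+d)-g(x)$ does not depend on $x$. Since $g$ is a polynomial, this holds iff $d\cdot\nabla g$ is constant, and the two constants are then equal. So $\Lambda$ is the intersection of $\mathbb Z^\Sigma$ with a subspace, and any basis of $\Lambda$ extends to a basis of $\mathbb Z^\Sigma$. Call a positive vector $\rho$ *compatible* if $f(x+d)=\rho^df(x)$ for all $d\in\Lambda$, where $\rho^d=\prod_a\rho(a)^{d_a}$.

*Choice of $\rho$.* For every $\tau$, the real vector $\rho_\tau=\exp\nabla g(\tau,\dots,\tau)$ is compatible. Let $a<b$, and let $j\ge2$ be the largest size of a test that distinguishes them.

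For $i>j$, the polynomial $g_i$ depends on $k_a,k_b$ only through their sum. On cells of size $j$ we have $M_\emptyset(a,\cdot)\le M_\emptyset(b,\cdot)$, with strict inequality at the points of the distinguishing test. Thus $(\partial_bg-\partial_ag)(\tau,\dots,\tau)$ has degree $j-1$ in $\tau$ and a positive leading coefficient. Hence $\rho_\tau(a)/\rho_\tau(b)\to0$.

Fix a large $\tau$. The numbers $\rho_\tau^d$ are rational for $d\in\Lambda$. Perturbing the values on the remaining basis vectors gives a rational compatible $\rho$ that satisfies the required inequalities.

*Interpolation.* Let $k_1,\dots,k_K$ represent, modulo $\Lambda$, the count vectors of total $|V|$. The number $K$ is polynomial in $|V|$. Let $D+m$ be $D$ with $m_a$ additional isolated anchors of each spin $a$. By compatibility,

$$Z_q(D+m)=\sum_{i=1}^KY_i\,\rho^{-k_i}f(k_i+m),\qquad Y_i=\sum_{\sigma:\,k(\sigma)\in k_i+\Lambda}\omega_D(\sigma)\rho^{k(\sigma)}.\tag{3}$$

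Since $Z^\rho(D)=\sum_iY_i$, it suffices to show that the functions $m\mapsto f(k_i+m)$ are linearly independent on a grid of polynomial size. We then evaluate (3) on the entire grid and solve for the $Y_i$. All numbers involved have polynomial length.

For $i\neq i'$, the polynomial $g(k_i+m)-g(k_{i'}+m)$ is not constant. Choose $u\in\{0,\dots,rK^2\}^\Sigma$ at which none of their leading homogeneous parts vanishes. The polynomials $h_i(s)=g(k_i+su)$ have non-constant differences. Comparing growth shows that the functions $e^{h_i(s)}$ are linearly independent.

We bound the zeros of their linear combinations by Wronskians, as in [10]. For each $i$, the Wronskian of $e^{h_1},\dots,e^{h_i}$ is an exponential times a polynomial of degree at most $rK^2$. That polynomial is non-zero, because the functions are analytic and independent. Together, these Wronskians have at most $rK^3$ real zeros.

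On an interval where none of them vanishes, a non-trivial combination of the $K$ functions has at most $K-1$ zeros [8, Ch. XI]. So it has at most $K(rK^3+1)$ real zeros in total. The values $s=0,\dots,K(rK^3+1)$ therefore witness independence. ∎

We say that $\rho$ is *steep* when $\delta$ is sufficiently small. We impose only finitely many requirements on $\delta$, all independent of the input graph.

Call a non-empty set $C\subseteq\Sigma_L$ *capped* if each of its spins lies below, or equals, a spin of $C$ with positive weight. For a capped set, a fixed positive function $s$, and steep $\rho$, the negative terms of

$$\sum_{a\in C}w_L(a)\,s(a)\,\rho(a)\tag{4}$$

are negligible compared to the positive ones. In particular, the sum is positive.

### 4.3 Two Obstructions

A *slice* is a matrix $N(a,b)=N_P(a,b,a_3,\dots,a_j)$ with $a_3,\dots,a_j\in\Sigma$ fixed. A *positive minor* is a non-singular $2\times2$ submatrix of a slice, with positive entries, rows in some $\Sigma_L$, and columns in some $\Sigma_{L'}$.

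A *corner* consists of a label $P$ and points $s,s',t,t',t_3,\dots,t_j$ with the following property. When followed by $t_3,\dots,t_j$, the pairs $(s,t),(s,t'),(s',t)$ allow $P$, and $(s',t')$ does not.

**Lemma 4.4.** *The term $q$ has a positive minor or a corner.*

*Proof.* Suppose it has neither, and fix $P$. The tuples of points that allow $P$ are the placements of a database with one occupied cell. By Lemma 3.1(2), they are connected by changes of one coordinate. As there is no corner, such a change does not affect the set of values that may be substituted in any given coordinate. So these tuples form a Cartesian product.

It follows that the support of $N_P$ in $\prod_i\Sigma_{L_i}$ is a Cartesian product. On this support, all mixed second differences of $\log N_P$ vanish, because there is no positive minor. Hence $\log N_P$ is a sum of unary functions there. This makes $q$ separable, a contradiction. ∎

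We treat the two cases separately, and use the following form of interpolation in both. Let $\Gamma_1(\sigma),\dots,\Gamma_\ell(\sigma)$, for fixed $\ell$, be products of polynomially many numbers from a fixed finite set of positive rationals. Each takes polynomially many values. If gadgets can insert arbitrary factors $\Gamma_1^{m_1}\cdots\Gamma_\ell^{m_\ell}$ into a sum over $\sigma$, then Vandermonde systems give the partial sums for each value of $(\Gamma_1,\dots,\Gamma_\ell)$. We can therefore insert any efficiently computable function of these products.

### 4.4 The Reduction from a Corner

Assume that $q$ has a corner and no positive minor. Let $N$ be the slice of the corner. Call $s$ *adjacent* to $t$ if $N([s],[t])>0$.

Consider pairs $X,Y\subseteq\Theta$, each consisting of all points that pass some list of tests. Call a point of $X$ *full* if it is adjacent to all of $Y$, and *deficient* otherwise; similarly for $Y$. Choose $X,Y$ with $|X|+|Y|$ minimal, subject to both containing full and deficient points. Such a pair exists: take the neighborhoods of $t$ and $s$ in the corner.

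No two deficient points are adjacent. Indeed, if a deficient $s'\in X$ were adjacent to a deficient $t'\in Y$, then restricting $X$ to the neighbors of $t'$ would give a smaller pair.

The spins of $\Sigma_\emptyset$ that pass the tests of $X$ are represented by subsets of $X$. Call such a spin full if all points of a representative are full, and deficient otherwise. Do the same for $Y$. Then $N(a,b)=0$ exactly when both $a$ and $b$ are deficient.

**Lemma 4.5.** *On each side, the full spins form a capped set, and so do the deficient spins.*

*Proof.* Fix one side and one of the two kinds. Every representative of a spin of that kind contains a point of that kind. So it suffices to prove $w_\emptyset([t])>0$ when $[t]$ is maximal among the spins of such points.

By maximality, a set $\eta$ has spin $[t]$ iff all its points have spin $\ge[t]$ and at least one has spin $[t]$. With $L=\emptyset$, inclusion-exclusion gives

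$$w_\emptyset([t])=\Pr\big(\hat L\subseteq L_s\text{ for some }[s]\ge[t]\big)-\Pr\big(\hat L\subseteq L_s\text{ for some }[s]>[t]\big).$$

No other point dominates $t$, so the outcome $\hat L=L_t$ belongs to the first event but not to the second. ∎

Given a bipartite graph $G$, create an element with empty unary label for each vertex. Apply the tests of $X$ on the left and those of $Y$ on the right. For each edge $uv$, put $P$ on the cell formed by $u$, $v$, and elements of $B$ placed at $t_3,\dots,t_j$.

Fix full points $s_0\in X$ and $t_0\in Y$ whose spins lie in $\Sigma_\emptyset$; the last proof provides them. Since there is no positive minor,

$$N(a,b)=N(a,[t_0])\,N([s_0],b)/N([s_0],[t_0])$$

unless both $a$ and $b$ are deficient. Further tests insert any power of

$$\Gamma=\prod_{uv\in E(G)}N(\sigma_u,[t_0])\,N([s_0],\sigma_v),$$

so we can insert $1/\Gamma$.

Up to a known factor, the edges now only require the deficient vertices to be independent. Summing over the spins of each kind, we obtain a known positive multiple of $I(G;\lambda,\lambda')$. Here $\lambda$ and $\lambda'$ are ratios of sums of the form (4), so they are positive by Lemma 4.5. Hardness follows from Lemma 2.7.

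### 4.5 The Reduction from a Positive Minor

Now assume that a slice $N$ has a positive minor in $\Sigma_L\times\Sigma_{L'}$. We realize $N$ between two elements by a cell that also contains fixed anchors of spins $a_3,\dots,a_j$. A cell cannot be repeated, so we first build a factor that can.

A *cone* in $\Sigma_L$ is the set of its spins that pass some list of tests. Choose cones $X\subseteq\Sigma_L$ and $Y\subseteq\Sigma_{L'}$ with $|X|+|Y|$ minimal, such that $N$ is positive and has rank at least $2$ on $X\times Y$. Such cones exist: use the tests passed by both rows of the minor, and those passed by both columns. From now on $N$ denotes this submatrix.

**Lemma 4.6.** *Each class of proportional rows of $N$ is capped, or consists only of the least element of $X$. The same holds for columns.*

*Proof.* If $a\in X$ is not the least element, the spins of $\Sigma_L$ above or equal to $a$ form a smaller cone. By minimality, their rows are proportional. They include a maximal spin of $\Sigma_L$, which has positive weight. If a class contains both the least element and another spin $a$, this maximal spin lies above both. ∎

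An *$X$-element* has label $L$ and the tests that define $X$. Its weight in $Z^\rho$ is $\nu(a)=w_L(a)s(a)\rho(a)$ for $a\in X$, where $s>0$ comes from the tests, and is zero elsewhere. Define $Y$-elements and their weights $\nu'$ likewise. Joining two elements with spins $a,a'\in X$ to a private $Y$-element contributes

$$K(a,a')=\sum_{b\in Y}\nu'(b)N(a,b)N(a',b).$$

This factor can be repeated any number of times.

**Lemma 4.7.** *For steep $\rho$, the matrix $K$ is positive and has rank at least $2$. Each class of proportional rows of $K$ has non-zero total weight $\nu$.*

*Proof.* The set $Y$ is capped, so $K$ is positive. Choose one column $n_C$ from each class $C$ of proportional columns of $N$. Then $K=\sum_C\kappa_Cn_Cn_C^{\mathsf T}$, where each $\kappa_C$ has the form (4).

By Lemma 4.6, all $\kappa_C$ are positive, except possibly for a class $C_0$ consisting of the least element. In that case $\kappa_{C_0}$ is non-zero, and is arbitrarily small compared to all the others.

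The sum over the other classes is positive definite on the span of their columns. If $n_{C_0}$ lies in this span, adding its term preserves definiteness, for steep $\rho$. If it does not, adding its term increases the rank by one. In both cases, $K$ and $N$ have the same column space.

Their rows therefore satisfy the same linear relations, and have the same classes. Each class has non-zero weight by Lemma 4.6. ∎

For non-negative weights, hardness of a positive matrix of rank at least $2$ is due to Bulatov and Grohe [5]. Our weights may be negative, so we finish directly.

Fix $o\in X$, and define the symmetric matrix

$$J(a,b)=\log\frac{K(a,b)K(o,o)}{K(a,o)K(o,b)}.$$

Two rows of $J$ are equal iff the corresponding rows of $K$ are proportional. The distinct rows of $J$ are thus at least two vectors, each carrying a non-zero total weight. Let $\Pi$ be their convex hull.

Take an edge $E$ of $\Pi$, with ends $a_0,a_1$. The function $\psi(b)=J(a_1,b)-J(a_0,b)$ vanishes at $o$, but not everywhere. By symmetry, it is a linear function of the row of $b$. Since the graph of a polytope is connected, some edge $E'$ has ends $b_0,b_1$ with $\psi(b_0)\ne\psi(b_1)$.

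Parametrize the rows on $E$ by $x(a)\in[0,1]$, and those on $E'$ by $y(b)\in[0,1]$, starting from $a_0$ and $b_0$. On $E\times E'$ we have

$$J(a,b)=\beta_0+\beta_1x(a)+\beta_2y(b)+\beta\,x(a)y(b),\qquad\beta=\psi(b_1)-\psi(b_0)\ne0.\tag{5}$$

Given a bipartite graph $G$, create an $X$-element for each vertex, and one anchor for each spin in $X$. By repeating $K$ between these elements, we can interpolate over the following quantities simultaneously:

* $\sum_{uv}J(\sigma_u,\sigma_v)$, summed over the edges of $G$;
* the vectors $\sum_{uv}J(\sigma_u,\cdot)$ and $\sum_{uv}J(\sigma_v,\cdot)$, where $u$ is the left end;
* the vectors $\sum_uJ(\sigma_u,\cdot)$ and $\sum_vJ(\sigma_v,\cdot)$, summed over the left and right vertices.

An average of vectors in $\Pi$ lies on an edge of $\Pi$ iff all of them do. So the second pair of quantities tells us whether all left spins lie on $E$ and all right spins on $E'$. If they do, it also determines $\sum_{uv}x(\sigma_u)$ and $\sum_{uv}y(\sigma_v)$. By (5), the first quantity then determines $\sum_{uv}x(\sigma_u)y(\sigma_v)$. This sum is zero iff the vertices with non-zero parameter form an independent set.

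Keep only the assignments that meet these conditions. The corresponding values of the interpolated products can be listed exactly, by enumerating the polynomially many multisets of permitted pairs of spins.

Next, choose a column $J(\cdot,d)$ that is not constant on $E$. Using the third pair of quantities, insert the rational factor $e^{mJ(\sigma_u,d)}$ at each left vertex, for an integer $m$. Do the same on the right. We obtain a known non-zero multiple of $I(G;\lambda,\lambda')$, where

$$\lambda=\frac{\sum_{a:\,x(a)>0}\nu(a)\,e^{m(J(a,d)-J(a_0,d))}}{\sum_{a:\,x(a)=0}\nu(a)}.$$

Both ends of $E$ have non-zero total weight. So, for $m$ of the appropriate sign and large absolute value, the end $a_1$ dominates and $|\lambda|>2$. Similarly we obtain $|\lambda'|>2$. Lemma 2.7 applies, and the proof of Theorem 3.3 is complete. ∎

## 5 Conclusions

For tree-like UCQs, extension counting is in PTIME when the answer depends only on degrees, and is #P-hard otherwise. Restricting the probability values can therefore make unsafe queries tractable, and the choice of the value $c$ can matter.

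We have not classified all UCQs. Two cases remain: cyclic queries with unions or self-joins, and such queries in which different variable sets overlap in several variables. The second case needs a different criterion, since $R(x,y)S(x,y,z)$ is safe but not degree-determined. For vocabularies of arity at most two, it is open whether every UCQ that is not equivalent to a tree-like one is #P-hard.

## Appendix A: Proofs of Corollaries 2.4 and 2.5

By Theorem 2.3, we only need to decide when these queries are degree-determined.

**Proof of Corollary 2.4.** Condition on the truth values $i_x$ of $R(x)$ and $j_y$ of $T(y)$. The probability of $\neg Q$ becomes

$$\prod_{(x,y)\in V^2}M_\emptyset(i_x,j_y)\,N_{P(x,y)}(i_x,j_y),$$

where $P(x,y)$ indexes the tuples $S_k(x,y)\in D$. If every $N_P$ is singular, each is a product of two unary functions, and the expression is determined by the degrees.

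Conversely, suppose that $N_P$ is non-singular. Take six elements and put $P$ on $(a,y_0)$ and $(x_0,b)$. In one database, also put $P$ on $(a,b),(a',b')$. In another, put it on $(a,b'),(a',b)$. The two databases have the same degrees, and this remains true if we add $R(x_0)$ or $T(y_0)$ to both.

If $Q$ were degree-determined, then by linearity the two probabilities would agree conditionally on each value of $(i_{x_0},j_{y_0})$. Choose these values so that the column $u=N_P(\cdot,j_{y_0})$ and the row $v=N_P(i_{x_0},\cdot)$ are non-constant. We have

$$N_P(i_a,j_b)N_P(i_{a'},j_{b'})-N_P(i_a,j_{b'})N_P(i_{a'},j_b)=\det N_P\cdot(i_a-i_{a'})(j_b-j_{b'}).$$

Apart from $u(i_a)v(j_b)$, all other factors are positive, and symmetric in $i_a,i_{a'}$ and in $j_b,j_{b'}$. So the difference of the probabilities is a positive multiple of $\det N_P\cdot(u(1)-u(0))(v(1)-v(0))$. This is non-zero, a contradiction.

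Now let $Q$ be final of type I. Fixing any binary symbol disconnects $R$ from $T$, so $M_P$ is singular for $P\ne\emptyset$. For $M_\emptyset$ we use the argument of [9, Sec. 3.3]. Its determinant has degree at most $2$ in the probability of each binary symbol, and vanishes when that probability is $0$ or $1$. It is not identically zero, because $R$ and $T$ are connected [9, Lemma 1.2]. Hence it is a non-zero multiple of $(c(1-c))^p$.

If $M_P$ is positive and singular, then $N_P$ is non-singular. If it has a zero entry, then it has a zero row or column, and so does $N_P$. Finally, every $M_P$ with $P\ne\emptyset$ has a zero entry iff, for each $i$, some disjunct is contained in $\{R,S_i,T\}$. In a final query, that disjunct must be $RS_i$ or $S_iT$. ∎

**Proof of Corollary 2.5.** For fixed $x$, let $A_i$ indicate that no tuple $S_i(x,\cdot)$ is present. Consider the disjuncts $S_1(x,y)S_2(x,y')$ and $S_i(x,y)R(x)$. The indicator that they all fail at $x$ is $A_1A_2$ if $R(x)$ holds, and $A_1+A_2-A_1A_2$ otherwise. For $R(x)\notin D$, its average is

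$$(1-c)A_1+(1-c)A_2+(2c-1)A_1A_2.$$

Expand this at every $x$, recording the chosen summand as $\sigma_x\in\{1,2,12\}$. If $R(x)\in D$, then $\sigma_x=12$. Condition on the values $j_y$ of $T(y)$. The ordered pairs are now independent, and we normalize their factors as before.

If $P$ contains some $S_i$, then $N_P(\sigma,j)$ has at most one non-zero entry. For $P=\{U\}$, we have $N_P(\sigma,j)=1$ if $\sigma=12$ or $j=1$, and $N_P(\sigma,j)=1/(1+c)$ otherwise.

At $c=1/2$, the value $\sigma_x=12$ occurs exactly when $R(x)\in D$. Given the unary label of $x$, every $N_P$ is then a product of unary functions. So $Q^*$ is degree-determined.

For $c\ne1/2$, start from $S_1(a',y_0)$ and $S_1(x_0,b')$, which force $\sigma_{a'}=2$ and $j_{b'}=0$. Add either $U(a,b),U(a',b')$ or $U(a,b'),U(a',b)$. The two databases have the same degrees. Their summands differ only when $\sigma_a=12$ and $j_b=1$. Summing out the other elements gives probabilities with a positive total. So the difference is a positive multiple of $(2c-1)\big(\frac1{1+c}-1\big)$, which is non-zero. ∎

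## Appendix B: Proof of Theorem 2.6

Hierarchical queries without self-joins are safe [7]. Otherwise, there are variables $x,y$ and atoms $R,S,T$ such that, among these atoms, $x$ occurs exactly in $R,S$ and $y$ exactly in $S,T$. Given a bipartite graph $G$, fix a sufficiently large domain of polynomial size. Put all tuples of all other relations in $D$.

Group the variables that occur in at least two of the three atoms, so that these become

$$R(\bar x,\bar z,\bar u),\qquad S(\bar x,\bar y,\bar u),\qquad T(\bar y,\bar z,\bar u).$$

For fixed values of the groups, each atom denotes the event that some matching tuple is present. These events are independent, and $D$ can make any of them certain. Otherwise their probabilities are known numbers $p_R,p_S,p_T\in(0,1)$. Let $\lambda=p_R/(1-p_R)$, $\lambda'=p_T/(1-p_T)$, and $\gamma=1-p_S$.

Different values of $\bar u$ contribute independent factors to $\Pr(\neg Q)$. For all values but one, make all $R$- and $T$-events certain; this gives a known non-zero factor. We can now omit $\bar u$. Identify the vertices of $G$ with values of $\bar x$ and $\bar y$.

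*Case 1: $\bar z$ is empty.* Make $S$ certain on the edges of $G$. Make $R$ certain on $a\ge1$ further values of $\bar x$, and $T$ on $b\ge1$ further values of $\bar y$. Force $R$ to fail on each remaining $\bar x$, by making $S$ certain between $\bar x$ and a value where $T$ is certain. Treat the remaining $\bar y$ symmetrically.

Let $n_{ij}$ count the independent sets of $G$ with $i$ left and $j$ right vertices. Up to a known non-zero factor,

$$\Pr(\neg Q)=\sum_{i,j}n_{ij}\,\lambda^i\lambda'^j\gamma^{ij}\,(\gamma^b)^i(\gamma^a)^j.$$

Varying $a$ and $b$ over the same domain recovers all $n_{ij}$.

*Case 2: $\bar z$ is not empty.* Add the unused values of $\bar x$ and $\bar y$ to $G$ as isolated vertices, and make $S$ certain on the edges. For a left vertex $v$, let $I_v$ consist of its right non-neighbors, together with the left vertices whose neighborhoods are contained in that of $v$. This is a maximal independent set. All isolated vertices give the same set, so there are fewer distinct sets than values of $\bar z$.

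Fix a value $\bar z_0$. Assign one of the sets $I_v$ to every other value of $\bar z$, using all of them, and make the corresponding $R$- and $T$-events certain.

If $Q$ is false, all other $S$-events must fail, because each non-edge lies in some $I_v$. By maximality, all other $R$- and $T$-events with $\bar z\ne\bar z_0$ must fail too. The only remaining condition is that the events at $\bar z_0$ form an independent set. Thus $\Pr(\neg Q)$ is a known non-zero multiple of $I(G;\lambda,\lambda')$.

Choose one domain large enough for all the graphs in the proof of Lemma 2.7, so that $\lambda$ and $\lambda'$ are the same for all of them. That interpolation gives $I(G;1,1)$. ∎
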